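# Root-n Convergence of Bayes-Optimal (s,S) Policies for Almost Every Schedule of Ordering Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with a Dirichlet process prior learns the distribution of i.i.d. demand in a discounted inventory model with backlogging, positive linear holding and shortage costs, and a positive fixed order cost. The true distribution and the prior are assumed only to have finite means. With an infinite horizon, for Lebesgue-almost every pair of unit and fixed order costs, the true optimal (s,S) pair is unique and the Bayes-optimal pairs converge to it almost surely. They obey a central limit theorem, possibly degenerate, and a law of the iterated logarithm. At each inventory level, the expected loss from the decision made after $n$ observations is $O(1/n)$. With a finite horizon, the same holds for almost every unit cost and admissible schedule of period-specific fixed costs. The exceptional set depends on the demand distribution and cannot be removed. With five periods and a constant fixed cost, there is an example in which the order-up-to level diverges almost surely on an open set of costs.

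## I. INTRODUCTION

The (s,S) rule of Arrow, Harris and Marschak [1951] is the standard description of restocking when each order carries a fixed cost. Scarf [1960] and Iglehart [1963] proved it optimal for a firm that knows its demand distribution. A firm that must learn the distribution revises $s$ and $S$ after every observation. This paper asks whether the two numbers settle down, and how fast.

Early answers concern parametric families and no fixed cost (Scarf [1959], Iglehart [1964]). Larson, Olson and Sharma [2001] allow a fixed cost and a Dirichlet process prior. For compactly supported demand, their Theorem 3.3 shows that the value function converges and that the current order is asymptotically optimal. It gives no rate. It identifies the limiting policy only on the hypothesis that a limit exists, because optimal policies were not known to be unique.

Later limit theorems for policies assume the missing regularity. The closest is that of Zhang, Ye and Haskell [2025], which builds on Ban [2020]. They prove asymptotic normality of the empirical (s,S) policy over a finite horizon. Their demand distributions may differ across periods, but they assume bounded demand with a density, unique optimal levels, and twice differentiable costs at the optimum. Shapiro, Zhou, Lin and Wang [2023] treat a parametric Bayesian rule that ignores future learning, and obtain convergence to a single action when the optimal action is unique. Chen, Isik and Milz [2026] prove infinite horizon limit theorems for empirical value functions, but not for policies. Xie, Ma and Xin [2024] give distribution-free bounds of order $n^{-1/2}$ on the cost of learned (s,S) rules.

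This paper proves that the required regularity holds for almost all ordering costs, whatever the demand distribution, provided its mean is finite. Demand may be unbounded, discrete, singular or mixed. For those costs the fully Bayes-optimal levels converge at rate $n^{-1/2}$ with a Gaussian limit, and the expected loss is $O(1/n)$. The constants depend on the distribution and the costs. With an infinite horizon, "almost all" refers to the unit cost and the fixed cost. With a finite horizon, it refers to the unit cost and one fixed cost for each period. We show that this distinction is necessary.

Several ideas are borrowed. Generic linear perturbations are known to produce quadratic growth (Spingarn and Rockafellar [1979], Drusvyatskiy, Ioffe and Lewis [2016]), and quadratic growth is known to stabilize minimizers (Bonnans and Shapiro [2000]). Treating the reorder point as a parameter and matching it to the fixed cost afterwards is a device used by Bensoussan [2011]. Our last step is the functional delta method (van der Vaart [1998]). The additional difficulty here is that marginal cost today depends on future reorder points, in a way that can be discontinuous when demand has no density. A monotonicity argument shows that the order-up-to level generically avoids the points where this dependence is singular.

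Section II describes beliefs. Section III sets out the model and the main theorem. Section IV gives two examples of divergence, and Section V concludes. All proofs are in the Appendix.

## II. DIRICHLET PROCESS BELIEFS

Demands $\omega_1,\omega_2,\dots$ are fully observed and i.i.d., with a distribution $F$ on $\mathbb R_+$ that has a finite mean. We use one symbol for a measure and its distribution function, and $\|\cdot\|$ is the supremum norm. The prior is a Dirichlet process whose parameter $\alpha$ is a finite non-null measure on $\mathbb R_+$ with a finite first moment. No relation between the supports of $\alpha$ and $F$ is needed. After $n$ observations the parameter is $\alpha_n=\alpha+\sum_{i\le n}\delta_{\omega_i}$ (Ferguson [1973]).

A *belief* is a pair $b=(H,m)$, where $H$ is a distribution on $\mathbb R_+$ with finite mean $\mu(b)$ and $1\le m\le\infty$. For finite $m$ it represents the Dirichlet process with parameter $mH$, and observing $w$ changes it to
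$$b\oplus w=\Big(\frac{mH+\delta_w}{m+1},\,m+1\Big).$$
For $m=\infty$ it represents certainty that the distribution is $H$, and $b\oplus w=b$. We identify $\alpha_n$, $n\ge1$, with its belief.

Let $b_k$ be the belief after further demands $w_1,\dots,w_k$, and let $\Sigma_k=w_1+\dots+w_k$. Define $d(b)=\|H-F\|+1/m$. Along every path,
$$d(b_k)\le (k+1)\,d(b).\tag{2.1}$$

**Fact 1** (Blackwell and MacQueen [1973]). Under $b$, future demands follow the Pólya law: $w_{k+1}$ is a fresh draw from $H$ with probability $m/(m+k)$, and otherwise repeats a uniformly chosen one of $w_1,\dots,w_k$.

Thus each $w_i$ has law $H$, and the law of $(w_1,\dots,w_k)$ is within $k^2/m$ of $H^{\otimes k}$ in total variation.

Write the empirical distribution of $\omega_1,\dots,\omega_n$ as $\Gamma_n=F+u_n\circ F$, where $u_n$ is the empirical distribution function of $n$ uniform variables minus the identity.

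**Fact 2** (Dvoretzky, Kiefer and Wolfowitz [1956], Donsker [1952], Finkelstein [1971]). $E\|u_n\|^2=O(1/n)$, and $\sqrt n\,u_n$ converges in law to a Brownian bridge. Almost surely, $(n/(2\log\log n))^{1/2}u_n$ is relatively compact in the supremum norm. Its set of limit points is the set $\mathcal U$ of absolutely continuous $u$ with $u(0)=u(1)=0$ and $\int_0^1(u')^2\le1$.

Put $d_n=d(\alpha_n)$ and $\mu_n=\mu(\alpha_n)$. Then $d_n\le\|u_n\|+O(1/n)$ and $\mu_n\le O(1)+n^{-1}\sum_i\omega_i$. Resampling one observation moves $\|u_n\|$ by at most $1/n$, so $E[\omega_i\|u_n\|^2]=O(1/n)$. Hence
$$E[(1+\mu_n)d_n^2]=O(1/n),\qquad (1+\mu_n)d_n^2=O(\log\log n/n)\ \text{ a.s.}\tag{2.2}$$

## III. CONVERGENCE OF OPTIMAL INVENTORY POLICIES

Orders arrive at once and shortages are backlogged. The discount factor is $\beta\in(0,1)$. With post-order level $z$ and demand $w$, the firm pays $L(z,w)=h(z-w)^++p(w-z)^+$, where $h,p>0$. When $t$ periods remain, an order costs $K_t$ plus $c$ per unit.

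Let $I=\{1,\dots,T\}$ if the horizon $T$ is finite. If $T=\infty$, let $I=\{\infty\}$, with $\infty-j=\infty$. With $K_0=0$, the admissible ordering costs are
$$\mathcal C=\{(c,\mathbf K):\ 0\le c<p,\ \ K_t>\beta K_{t-1}\text{ for }t\in I\}\subset\mathbb R\times\mathbb R^I .$$
Every constant fixed cost $K>0$ is admissible. For $T=\infty$, $\mathcal C$ is simply the set of pairs $(c,K)$ with $0\le c<p$ and $K>0$.

With $V_0=0$, the value functions satisfy
$$G_t(z,b)=cz+\int\{L(z,w)+\beta V_{t-1}(z-w,b\oplus w)\}\,H(dw),\tag{3.1}$$
$$V_t(x,b)=-cx+\inf_{z\ge x}\{K_t1\{z>x\}+G_t(z,b)\}.\tag{3.2}$$
Let $S_t(b)$ be any measurably selected minimizer of $G_t(\cdot,b)$. Let $s_t(b)$ be the smallest solution of $G_t(z,b)=K_t+\min G_t(\cdot,b)$. A star denotes the belief $(F,\infty)$.

Put $\Lambda=(h+p)/(1-\beta)$. Constants $C$ may depend on $F$, $T$, $\beta$ and the costs, but not on the belief.

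**LEMMA 3.1.** *Let $(c,\mathbf K)\in\mathcal C$ and $t\in I$. The function $G_t(\cdot,b)$ is coercive, $\Lambda$-Lipschitz and $\beta K_{t-1}$-convex. It is optimal to order up to $S_t(b)$ when $x<s_t(b)$, and otherwise not to order. There are constants $\underline z<0<\bar z$ and $\bar d>0$ such that*
$$\underline z\le s_t(b)<S_t(b),\qquad 0\le S_t(b)\le C(1+\mu(b)),\qquad S_t(b)\le\bar z\ \text{ if }d(b)\le2\bar d.\tag{3.3}$$
*For $z<z'\le s_t(b)$,*
$$G_t(z,b)-G_t(z',b)\ge\frac{K_t-\beta K_{t-1}}{S_t(b)-z'}\,(z'-z).\tag{3.4}$$

Let $z$ be the post-order level that this rule chooses at $(x,b)$. The true loss from that decision is
$$\Delta_t(x,b)=K_t1\{z>x\}-cx+G_t^*(z)-V_t^*(x).$$
This is the quantity that Larson, Olson and Sharma show tends to zero. Considering in turn which of the two rules orders gives
$$0\le\Delta_t(x,b)\le G_t^*(S_t(b))-\min G_t^*+\Lambda|x-s_t^*|\,1\{|x-s_t^*|\le|s_t(b)-s_t^*|\}.\tag{3.5}$$
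Let $J_T(x,b)$ be the expected discounted cost, under $F$, of following the Bayes rule in all remaining periods.

**LEMMA 3.2.** *Let $(c,\mathbf K)\in\mathcal C$, $t\in I$ and $b=(H,m)$.*

*(i) Let $b'=(H',\infty)$ satisfy $d(b')\le\bar d$, and put $\delta=\|H-H'\|+1/m$. The oscillation (supremum minus infimum) of $G_t(\cdot,b)-G_t(\cdot,b')$ on $(-\infty,\bar z]$ is at most $C\delta$. If $\delta\le\bar d$, then $|s_t(b)-s_t(b')|\le C\delta$.*

*(ii) $\sup_x|V_t(x,b)-V_t^*(x)|\le C\big(\int|H(w)-F(w)|\,dw+\mu(b)/m\big)$.*

For every admissible cost, it follows that $V_T(\cdot,\alpha_n)\to V_T^*$ and $\Delta_T(\cdot,\alpha_n)\to0$ uniformly, almost surely. The reorder point converges at rate $d_n$, and every limit point of $S_T(\alpha_n)$ is optimal. This recovers the earlier theorem for $K,h>0$ without compact support. The main result settles the behavior of the order-up-to level.

**THEOREM 3.3.** *Fix $h$, $p$, $\beta$, a horizon $T\le\infty$, and any distribution $F$ on $\mathbb R_+$ with finite mean. For Lebesgue-almost every $(c,\mathbf K)\in\mathcal C$, the function $G_T^*$ has a unique minimizer $S_T^*$. Moreover, the following hold for every prior $\alpha$ with finite first moment, where*
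$$\rho_n=\big(s_T(\alpha_n)-s_T^*,\ S_T(\alpha_n)-S_T^*\big).$$

*(i) For every $n\ge1$ and every history, $|\rho_n|\le C(1+\mu_n)d_n$. In particular, $\rho_n\to0$ a.s.*

*(ii) There is a positive semidefinite matrix $\Xi$, independent of $\alpha$, such that $\sqrt n\,\rho_n$ converges in law to $N(0,\Xi)$. Almost surely, the sequence $(n/(2\log\log n))^{1/2}\rho_n$ is bounded and its set of limit points is $\{\Xi^{1/2}v:|v|\le1\}$.*

*(iii) For every $x$ there is a constant $C_x$ such that $\Delta_T(x,\alpha_n)\le C_x(1+\mu_n)d_n^2$. The same bound holds for $J_T(x,\alpha_n)-V_T^*(x)$ at every $x<s_T^*$ and almost every other $x$. These losses are therefore $O(1/n)$ in expectation and $O(\log\log n/n)$ a.s.*

The matrix $\Xi$ can be singular, as it is for deterministic demand, but the rate cannot be improved in general. For $T=1$ the order-up-to level is a quantile of order $\theta=(p-c)/(p+h)$. If $F$ has a positive continuous density $f$, then $\Xi_{22}=\theta(1-\theta)/f(S_1^*)^2>0$.

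The proof also applies to the empirical rule, which uses the belief $(\Gamma_n,\infty)$. Parts (i) and (ii) hold for that rule with the same $\Xi$. Thus neither the prior nor the anticipation of future learning affects the limit law.

## IV. EXCEPTIONAL COSTS

This section takes the fixed cost to be constant, as in Larson, Olson and Sharma [2001]. Both results hold however ties between minimizers are broken. The first shows that the null set in Theorem 3.3 can be nonempty.

**THEOREM 4.1.** *Let $T=\infty$ and $0<K<\min\{h,p-c\}$. There is a distribution $F$ on $\{0,1\}$ such that, for every $\alpha$ carried by $\{0,1\}$, the level $S_\infty(\alpha_n)$ almost surely takes each of the values 0 and 1 infinitely often.*

For this $F$, Theorem 3.3 says that almost any change in $(c,K)$ restores convergence. With a finite horizon, divergence can survive every small change in all four cost parameters.

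**THEOREM 4.2.** *Let $T=5$ and $K_1=\dots=K_5=K$. There are a five-point distribution $F$, a discount factor $\beta\in(0,1)$, and a nonempty open set of vectors $(K,c,h,p)$ on which the following holds. For every $\alpha$ carried by the support of $F$, the sequence $S_5(\alpha_n)$ almost surely fails to converge.*

The finite horizon part of Theorem 3.3 would therefore be false if "almost every schedule" were replaced by "almost every constant fixed cost."

## V. CONCLUDING REMARKS

With a positive fixed cost, the reorder point is always learned at the root-n rate. The order-up-to level is learned at that rate for almost every schedule of ordering costs, and at the remaining costs it may oscillate forever. Conditions (R1)–(R4) below suffice for Theorem 3.3 at a given cost vector, but we have not characterized the exceptional set exactly. The constants are not claimed to be uniform in $F$ or as $\beta\to1$. The average cost problem and the case of unobserved lost sales would require further arguments.

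## VI. APPENDIX: PROOFS

**Proof of Lemma 3.1.** Never ordering costs at most $C(|x|+\mu(b))$, so all integrals are finite. Put $W_0=0$ and $W_t(x,b)=V_t(x,b)+cx$ for $t\ge1$. Put $a_1=p-c$ and $a_t=p-(1-\beta)c$ for $t>1$. Up to a term free of $z$,
$$G_t(z,b)=\int\{(h+p)(z-w)^+-a_tz+\beta W_{t-1}(z-w,b\oplus w)\}\,H(dw).\tag{A.1}$$
Also,
$$W_t(x,b)=\min\Big\{G_t(x,b),\ K_t+\inf_{z\ge x}G_t(z,b)\Big\}.\tag{A.2}$$
By (A.2), $W_t(x,b)\le K_t+W_t(x',b)$ for $x\le x'$. Hence, for $z\ge z_0$,
$$G_t(z,b)-G_t(z_0,b)\ge[(h+p)H(z_0)-p](z-z_0)-\beta K_{t-1}.\tag{A.3}$$

Recall that $G$ is $K$-convex if $K+G(z'')\ge G(z')+(z''-z')\frac{G(z')-G(z)}{z'-z}$ for $z<z'\le z''$. Scarf [1960] shows that if $G_t$ is continuous, coercive and $K_t$-convex, then the (s,S) rule attains the minimum in (A.2), and $W_t=G_t(\cdot\vee s_t)$ is $K_t$-convex. Induction on finite $t$ in (A.1) now shows that $G_t$ is $\beta K_{t-1}$-convex and $\Lambda$-Lipschitz, with slope at most $-(p-c)$ on $(-\infty,0]$. It is coercive by (A.3).

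For $T=\infty$, the finite horizon functions with constant $K$ increase to finite limits. The convergence is locally uniform, and the coercivity bounds do not depend on $t$. The limits therefore satisfy (3.1), (3.2) and the properties above. Since costs are nonnegative, the limit of $V_t$ is the optimal value and the minimizing rule is optimal.

The slope bound gives $S_t\ge0$ and $s_t\ge\underline z:=-\max_tK_t/(p-c)$. By (A.3), $S_t\le z_0+3K_t/h$ whenever $(h+p)H(z_0)\ge p+h/3$. Markov's inequality supplies such a $z_0\le C\mu(b)$. If $d(b)\le2\bar d:=h/(3(h+p))$, we may instead use a fixed $z_0$ with $(h+p)F(z_0)\ge p+2h/3$. This proves (3.3).

Finally, (3.4) is $\beta K_{t-1}$-convexity at $z<z'<S_t$, combined with $G_t(z')\ge K_t+G_t(S_t)$. //

**Proof of Lemma 3.2.** (i) Fix $b'$ and write $\delta(b)$ for $\delta$. Let $e_t(b)$ be the oscillation in the statement, and let $f_t(b)$ be the corresponding oscillation for $W_t$. Below $\underline z$, every $W_t$ is constant and every $G_t$ has slope $-a_t$. Thus $e_t,f_t\le2\Lambda(\bar z-\underline z)$ for all beliefs.

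If $\delta(b)\le\bar d$ and $x\le\bar z$, the infimum in (A.2) can be restricted to $z\le\bar z$ for both beliefs. Then $f_t(b)\le e_t(b)$. Together with the preceding bound, this gives $f_t(b)\le e_t(b)+C\delta(b)$ for every $b$.

The function $\phi(x)=(h+p)x^++\beta W_{t-1}(x,b')$ has variation at most $\Lambda(\bar z-\underline z)$ on $(-\infty,\bar z]$. Integrating $\int\phi(z-w)(H-H')(dw)$ by parts in (A.1) gives
$$e_t(b)\le C\|H-H'\|+\beta\sup_wf_{t-1}(b\oplus w).$$
As in (2.1), $\delta(b_k)\le(k+1)\delta(b)$. Iteration yields $e_t(b)\le C\delta(b)\sum_k(k+1)\beta^k$.

Now suppose $\delta\le\bar d$ and $s_t(b)<s_t(b')$. By (3.4),
$$\frac{K_t-\beta K_{t-1}}{\bar z-\underline z}\,\big(s_t(b')-s_t(b)\big)\le G_t(s_t(b),b')-G_t(S_t(b'),b')-K_t\le e_t(b).$$
In the opposite case, exchange $b$ and $b'$ in this calculation.

(ii) Call the left side $v_t(b)$. The functions $L$ and $V_t^*$ are Lipschitz uniformly in $t$, so for finite $t$,
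$$v_t(b)\le C\int|H-F|+\beta\int v_{t-1}(b\oplus w)\,H(dw).$$
By Fact 1, the distribution function in $b_k$ is at expected $L^1$ distance at most $2k\mu(b)/m$ from $H$. Iterate, and let $t\to\infty$ for the infinite horizon. //

**Marginal costs.** The proof of Theorem 3.3 treats the reorder points as free parameters. For $\mathbf s\in\mathbb R^I$ and demands i.i.d. from $H$, define
$$g_t(z;H,\mathbf s)=\sum_{0\le k<t}\beta^kE\Big[\big((h+p)1\{\Sigma_{k+1}\le z\}-a_{t-k}\big)\,1\{\Sigma_j\le z-s_{t-j},\ 1\le j\le k\}\Big].\tag{A.4}$$
This function is bounded, right-continuous and of bounded variation in $z$. With $g_0=0$,
$$g_t(z)=(h+p)H(z)-a_t+\beta\int1\{z-w\ge s_{t-1}\}\,g_{t-1}(z-w)\,H(dw).\tag{A.5}$$

We have $W_t'(x,b)=1\{x\ge s_t(b)\}G_t'(x,b)$ for almost every $x$. Iterating (A.1) and using Fubini's theorem therefore shows that $G_t'(z,b)$ is given almost everywhere by (A.4), with the Pólya law in place of the i.i.d. law and $s_{t-j}(b_j)$ in place of $s_{t-j}$. For $t=\infty$, the remainder after $k$ steps is at most $\beta^k\Lambda$.

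For $y\in\mathbb R^k$, let $P_k(y;H)$ be the probability that $\Sigma_j\le y_j$ for all $j\le k$ when demands are i.i.d. from $H$. This event is a *lower set*, meaning that it is preserved when any demand is reduced. Under a product law, changing one factor from $H$ to $F$ changes the probability of a lower set by at most $\|H-F\|$. Consequently the convolution powers and the marginal costs satisfy
$$\|H^{*j}-F^{*j}\|\le j\|H-F\|,\qquad |g_t(z;H,\mathbf s)-g_t(z;F,\mathbf s)|\le C\|H-F\|.\tag{A.6}$$

Now make the dependence on $c\in(0,p)$ explicit, and put
$$\Phi_t(z;c,\mathbf s)=\int_0^zg_t(y;F,\mathbf s)\,dy,\qquad \kappa_t(c,\mathbf s)=\Phi_t(s_t;c,\mathbf s)-\min_z\Phi_t(z;c,\mathbf s).$$
The integrand equals $-a_t$ for very negative $y$, and has a limit of at least $h$ as $y\to\infty$, locally uniformly in $(c,\mathbf s)$. So the minimizers exist and are locally bounded. Let $Z_t(c,\mathbf s)$ be the smallest one.

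Each event in (A.4) that involves $\mathbf s$ has the form $\{z\ge X\}$, with $X$ 1-Lipschitz in $\mathbf s$. Hence $\Phi_t$ and $\kappa_t$ are locally Lipschitz, and $Z_t$ is lower semicontinuous. At the true reorder points,
$$\Phi_t(\cdot;c,\mathbf s^*)=G_t^*-G_t^*(0),\qquad \kappa(c,\mathbf s^*)=\mathbf K.\tag{A.7}$$
For fixed $\mathbf s$, the function $g_t(z;F,\mathbf s)$ is affine in $c$, with a coefficient $B_t(z)\in[1-\beta,1]$.

Let $\nu=\sum_{j\ge1}\beta^{j/2}F^{*j}$, a finite measure. Call the costs *regular* if $c>0$ and the following hold at $(c,\mathbf s)=(c,\mathbf s^*)$.

- **(R1)** For each $t\in I$, $Z_t(\cdot,\mathbf s)$ is differentiable at $c$. It is constant near $c$ if $Z_t(c,\mathbf s)$ is an atom of $\nu$.
- **(R2)** For $t\in I$ and $1\le j<t$, the distribution function of $\nu$ has a finite derivative at $Z_t-s_{t-j}$.
- **(R3)** For some $\lambda\in\mathbb R^I$, as $(z,\mathbf s')\to(Z_T,\mathbf s)$,
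$$g_T(z;F,\mathbf s')-g_T(z;F,\mathbf s)=\lambda\cdot(\mathbf s'-\mathbf s)+o(|z-Z_T|+|\mathbf s'-\mathbf s|).$$
- **(R4)** The map $\kappa(c,\cdot)$ is differentiable at $\mathbf s$, with an invertible Jacobian $A$.

**Lemma A.1.** *Almost every $(c,\mathbf K)\in\mathcal C$ is regular.*

*Proof.* A locally Lipschitz map between Euclidean spaces of equal dimension sends null sets to null sets. By Rademacher's theorem and the area formula, the set where its derivative is undefined or singular also has a null image (Evans and Gariepy [1992, Chapter 3]). Apply this to $(c,\mathbf s)\mapsto(c,\kappa(c,\mathbf s))$. By (A.7), (R4) holds for almost all costs.

It now suffices to prove (R1)–(R3) almost everywhere on the Borel set
$$\mathcal A=\{(c,\mathbf s):\ g_t(z;F,\mathbf s)\le0\text{ for all }z<s_t,\ t\in I\}.$$
Indeed, $\mathcal A$ contains every $(c,\mathbf s^*)$, by (3.4) and right-continuity.

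*(R1).* Raising a derivative pointwise cannot raise the smallest minimizer. So $Z_t$ is nonincreasing in $c$, and hence differentiable at almost every $c$. The set of $c$ at which it equals a given atom of $\nu$ is an interval, and we discard the countably many endpoints. The exceptional set is Borel, because monotonicity allows both conditions to be tested with rational increments. Fubini's theorem gives (R1) almost everywhere.

*(R2).* Let $\mathbf 1$ be the vector of ones. Suppose $(c,\mathbf s)$ and $(c,\tilde{\mathbf s})$ lie in $\mathcal A$, where $\tilde{\mathbf s}=\mathbf s+\tau\mathbf 1$ and $\tau>0$. Write $g_t$ and $\tilde g_t$ for their marginal costs. Since $\tilde g_{t-1}\le0$ on $[s_{t-1},\tilde s_{t-1})$, (A.5) gives
$$(\tilde g_t-g_t)(z)\ge\beta\int1\{z-w\ge s_{t-1}\}\,(\tilde g_{t-1}-g_{t-1})(z-w)\,F(dw).$$
Thus $\sup(g_t-\tilde g_t)^+\le\beta\sup(g_{t-1}-\tilde g_{t-1})^+$. This forces $\tilde g_t\ge g_t$ for finite and infinite $t$, so $Z_t(c,\tilde{\mathbf s})\le Z_t(c,\mathbf s)$.

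For fixed $c$, the map $\mathbf s\mapsto Z_t\mathbf 1-\mathbf s$ sends each line $\mathbf s_0+\mathbb R\mathbf 1$ into the line $-\mathbf s_0+\mathbb R\mathbf 1$. By the last inequality, its restriction to the points of $\mathcal A$ on such a line has a 1-Lipschitz inverse. A Borel null subset of $\mathbb R^I$ meets almost every one of these lines in a one-dimensional null set. Fubini's theorem gives the following statement:

$(\ast)$ For any given null set $N\subset\mathbb R^I$, we have $Z_t\mathbf 1-\mathbf s\notin N$ almost everywhere on $\mathcal A$.

Distribution functions have finite derivatives almost everywhere, so (R2) follows.

*(R3), $T=\infty$.* Put $U=\sum_{j\ge1}\beta^jF^{*j}$. Since $\Sigma_j$ is nondecreasing in $j$, (A.4) gives
$$g_\infty(z;F,s')-g_\infty(z;F,s)=\int\big(1\{y\le z-s'\}-1\{y\le z-s\}\big)\big((h+p)F(z-y)-a_\infty\big)\,U(dy).$$
Almost everywhere on $\mathcal A$, $F$ is continuous at $s$ and, by $(\ast)$, $U$ is differentiable at $Z_\infty-s$. Then (R3) holds with $\lambda=-((h+p)F(s)-a_\infty)\,U'(Z_\infty-s)$.

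*(R3), $T<\infty$.* Iterating (A.5) expresses the difference in (R3) as
$$\sum_{j=1}^{T-1}\beta^jE\Big[1\{\Sigma_i\le z-s'_{T-i},\ 1\le i<j\}\,\big(1\{\Sigma_j\le z-s'_{T-j}\}-1\{\Sigma_j\le z-s_{T-j}\}\big)\,g_{T-j}(z-\Sigma_j;F,\mathbf s)\Big].$$
The function $g_t$ does not depend on $s_t$ and has countably many discontinuities. So for almost every $(c,\mathbf s)$ it is continuous at $s_t$. Wherever the difference of indicators is nonzero, the last factor is then $g_{T-j}(s_{T-j};F,\mathbf s)+o(1)$.

The product of the other factors has constant sign, and its expectation is a difference of two values of $P_j(\cdot;F)$. A real function on $\mathbb R^j$ that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix [1987]). By $(\ast)$, we may assume that $P_j(\cdot;F)$ is differentiable at $(Z_T-s_{T-1},\dots,Z_T-s_{T-j})$. This gives (R3). //

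From now on the costs are regular. For a given $t$, abbreviate $\Phi^{c'}=\Phi_t(\cdot;c',\mathbf s^*)$ and $Z(c')=Z_t(c',\mathbf s^*)$. The point $Z(c_2)$ minimizes $\Phi^{c_2}$, and $\Phi^{c_1}-\Phi^{c_2}$ has derivative $(c_1-c_2)B_t$. Hence, whenever the right side is nonnegative,
$$\Phi^{c_1}(z)-\Phi^{c_1}(Z(c_2))\ge(1-\beta)(c_1-c_2)\big(z-Z(c_2)\big).\tag{A.8}$$

**Lemma A.2.** *For $t\in I$, $G_t^*$ has a unique minimizer $S_t^*$. Let $b=(H,m)$ satisfy $d=d(b)\le\bar d$, and let $\mathbf s^H$ be the reorder points for $(H,\infty)$. Then, for all $r\ge0$,*
$$\int_{|z-S_t^*|\le r}|G_t'(z,b)-g_t(z;H,\mathbf s^H)|\,dz\le C(r+d)/m.\tag{A.9}$$
*Furthermore,*
$$|S_t(b)-S_t^*|\le Cd,\qquad G_t^*(S_t(b))-G_t^*(S_t^*)\le Cd^2.\tag{A.10}$$
*If $S_t^*$ is an atom of $\nu$, then $|S_t(b)-S_t^*|\le Cd^2$.*

*Proof.* Put $S_t^*=Z(c)$. By (R1), for large $M$ we have $|Z(c')-S_t^*|\le M|c'-c|$ whenever $|c'-c|\le\bar z/(2M)$. For $z\in[0,\bar z]$, take $c_1=c$ and $c_2=c-(z-S_t^*)/(2M)$ in (A.8). This gives
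$$G_t^*(z)-G_t^*(S_t^*)\ge\frac{1-\beta}{4M}(z-S_t^*)^2.\tag{A.11}$$
All minimizers lie in $[0,\bar z]$, so uniqueness follows.

By (R2) and (A.6), for every $\ell>0$ the measure $H^{*j}$ gives mass at most $C\beta^{-j/2}\ell+2jd$ to the closed interval of radius $\ell$ about $S_t^*-s_{t-j}^*$. By Lemma 3.2, $|\mathbf s^H-\mathbf s^*|\le Cd$. For $0\le\eta\le C(j+1)d$, Fubini's theorem therefore gives
$$\begin{aligned}\int_{|z-S_t^*|\le r}H^{*j}\{y:|z-s^H_{t-j}-y|\le\eta\}\,dz&\le2\eta\,H^{*j}\{y:|S_t^*-s^H_{t-j}-y|\le r+\eta\}\\&\le C\eta\,(j+1)\beta^{-j/2}(r+d).\end{aligned}\tag{A.12}$$

To prove (A.9), compare the two series term by term. By Fact 1, replacing the Pólya law with the i.i.d. law changes $G_t'(z,b)$ by at most $C\sum_k\beta^k(k+1)^2/m$. The terms with $(k+1)/m>\bar d$ contribute at most $C\sum_k\beta^k(k+1)/m$ to either series.

In each remaining term, Lemma 3.2 with $b'=(H,\infty)$ gives $|s_{t-j}(b_j)-s^H_{t-j}|\le C(j+1)/m$ for $j\le k$. The indicators in the two series can then differ only if $|z-s^H_{t-j}-\Sigma_j|\le C(j+1)/m$ for some $j\le k$. By (A.12), the left side of (A.9) is at most
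$$\frac{Cr}m+\frac{C(r+d)}m\sum_k\beta^k\sum_{j\le k}(j+1)^2\beta^{-j/2}.$$
The double sum converges, which proves (A.9).

Next replace $\mathbf s^H$ by $\mathbf s^*$, using (A.12) with $\eta=Cd$. Then replace $H$ by $F$, using (A.6). Since $1/m\le d$, we obtain
$$\int_{|z-S_t^*|\le r}|G_t'(z,b)-(G_t^*)'(z)|\,dz\le Cd(r+d).$$
Take $r=|S_t(b)-S_t^*|$. As $S_t(b)$ minimizes $G_t(\cdot,b)$, it follows that $G_t^*(S_t(b))-G_t^*(S_t^*)\le Cd(r+d)$. With (A.11), this gives $r\le Cd$ and hence (A.10).

If $S_t^*$ is an atom of $\nu$, then $Z$ is constant near $c$. So (A.8) gives $G_t^*(z)-G_t^*(S_t^*)\ge|z-S_t^*|/C$, and the last assertion follows from (A.10). //

**Lemma A.3.** *Let $\mathcal X$ be the space of functions $u\circ F$ with $u\in C[0,1]$ and $u(0)=u(1)=0$. There is a bounded linear map $\mathcal L:\mathcal X\to\mathbb R^2$ with the following property. Suppose $b^n=(H_n,m_n)$, $0<\varepsilon_n\to0$, $m_n\varepsilon_n\to\infty$, and $\xi_n=(H_n-F)/\varepsilon_n$ converges uniformly to $\xi\in\mathcal X$. Then*
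$$\big(s_T(b^n)-s_T^*,\ S_T(b^n)-S_T^*\big)/\varepsilon_n\to\mathcal L\xi .$$

*Proof.* Here $d(b^n)=O(\varepsilon_n)$. Put $\mathbf s^n=\mathbf s^{H_n}$. By Lemma 3.2, $\mathbf s^n-\mathbf s^*=O(\varepsilon_n)$ and $s_T(b^n)-s_T^n=o(\varepsilon_n)$.

*Step 1: the direct effect of $H_n$.* Let $y^n\to y$ in $\mathbb R^k$, where no $y_j$ is an atom of $\nu$. Define $Y_i(y)=\min_{i\le j\le k}(y_j-\Sigma_j+w_i)$ if $\Sigma_j\le y_j$ for all $j<i$, and $Y_i(y)=-\infty$ otherwise. This variable does not involve $w_i$, and the event defining $P_k$ is $\{w_i\le Y_i(y)\}$. Changing one factor at a time gives
$$\frac{P_k(y^n;H_n)-P_k(y^n;F)}{\varepsilon_n}=\sum_{i=1}^kE\,\xi_n(Y_i(y^n)).$$
In the $i$th expectation, the earlier demands have law $H_n$ and the later ones have law $F$. We set $\xi_n(-\infty)=\xi(-\infty)=0$.

We may replace $\xi_n$ by $\xi$ at a cost of $o(1)$. We may also give all demands the law $F$. Indeed, the events $\{Y_i>v\}$ are lower sets, so the distribution function of $Y_i$ changes uniformly by $O(\varepsilon_n)$, and $\xi$ is a uniform limit of functions of bounded variation.

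Under $F$, almost surely $\Sigma_j\ne y_j$ for all $j$, so $Y_i(y^n)\to Y_i(y)$. Moreover, $Y_i(y)$ is almost surely not an atom of $F$. Otherwise $w_i=Y_i(y)$ would have positive probability, which would force some $\Sigma_j=y_j$. Since $\xi$ is continuous wherever $F$ is, the sum tends to $\sum_iE_F\,\xi(Y_i(y))$.

Apply this to (A.4), whose $k$th difference quotient is bounded by $C(k+1)\beta^k\|\xi_n\|$. If $z_n\to z$, and neither $z$ nor any $z-s_{t-j}^*$ with $1\le j<t$ is an atom of $\nu$, then
$$\big[g_t(z_n;H_n,\mathbf s^n)-g_t(z_n;F,\mathbf s^n)\big]/\varepsilon_n\to D_t(z).\tag{A.13}$$
Here $D_t(z)$ is linear in $\xi$, and $|D_t(z)|\le C\|\xi\|$.

*Step 2: reorder points.* Only countably many $z$ are excluded in (A.13). By bounded convergence, locally uniformly in $z$,
$$G_t(z,(H_n,\infty))-G_t(0,(H_n,\infty))=\Phi_t(z;c,\mathbf s^n)+\varepsilon_n\int_0^zD_t+o(\varepsilon_n).$$
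The minimizers of the left side and of $\Phi_t(\cdot;c,\mathbf s^n)$ are bounded, so both tend to the unique point $S_t^*$. The difference of two minima lies between the differences of the functions at the two minimizers. Therefore
$$K_t=\kappa_t(c,\mathbf s^n)-\varepsilon_n\int_{s_t^*}^{S_t^*}D_t+o(\varepsilon_n).$$
By (A.7) and (R4),
$$(\mathbf s^n-\mathbf s^*)/\varepsilon_n\to\dot{\mathbf s}:=A^{-1}\Big(\int_{s_t^*}^{S_t^*}D_t\Big)_{t\in I}.$$
The first coordinate of $\mathcal L\xi$ is $\dot s_T$.

*Step 3: the order-up-to level.* If $S_T^*$ is an atom of $\nu$, the second coordinate is zero by Lemma A.2. Otherwise (A.13) applies at $z=S_T^*$, because by (R2) no $S_T^*-s_{T-j}^*$ is an atom. For the same reason $B_T$ is continuous at $S_T^*$.

Put $\zeta=D_T(S_T^*)+\lambda\cdot\dot{\mathbf s}$ and $c_n=c+\varepsilon_n\zeta/B_T(S_T^*)$. For fixed $R$, (A.13) and (R3) give
$$g_T(z;H_n,\mathbf s^n)=g_T(z;F,\mathbf s^*)+(c_n-c)B_T(z)+o(\varepsilon_n)$$
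uniformly on $|z-S_T^*|\le R\varepsilon_n$. By (A.9) and $m_n\varepsilon_n\to\infty$, the function $G_T(\cdot,b^n)-\Phi^{c_n}$ has oscillation $o(\varepsilon_n^2)$ on this interval.

Fix $\eta\in(0,1)$. By (A.10) and (R1), for large $R$ the interval eventually contains $S_T(b^n)$ and $Z(c_n\pm\eta\varepsilon_n)$. Use (A.8) with $z=S_T(b^n)$, $c_1=c_n$ and $c_2=c_n\pm\eta\varepsilon_n$. Its left side is at most $o(\varepsilon_n^2)$, so
$$Z(c_n+\eta\varepsilon_n)-o(\varepsilon_n)\le S_T(b^n)\le Z(c_n-\eta\varepsilon_n)+o(\varepsilon_n).$$
Let $n\to\infty$ and then $\eta\to0$. We obtain $(S_T(b^n)-S_T^*)/\varepsilon_n\to Z'(c)\zeta/B_T(S_T^*)$, which is bounded and linear in $\xi$. //

**Proof of Theorem 3.3.** By Lemma A.1 we may assume that the costs are regular. This condition does not involve $\alpha$.

(i) When $d_n\le\bar d$, use Lemmas 3.2 and A.2. When $d_n>\bar d$, use (3.3).

(ii) The distribution in the belief $\alpha_n$ is $F+u_n\circ F+O(1/n)$, uniformly. By Fact 2 and Skorokhod's representation, there are versions of $\sqrt n\,u_n$ that almost surely converge uniformly to a Brownian bridge $\mathbb B$. Lemma A.3 with $\varepsilon_n=n^{-1/2}$ gives the centered Gaussian limit $\mathcal L(\mathbb B\circ F)$.

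With $\varepsilon_n=(2\log\log n/n)^{1/2}$, apply Lemma A.3 along subsequences. It shows that $\rho_n/\varepsilon_n$ is almost surely bounded, with limit set $\{\mathcal L(u\circ F):u\in\mathcal U\}$. By the Riesz representation and integration by parts, $\mathcal L(u\circ F)=\int_0^1\psi u'$ on $\mathcal U$, for a bounded $\mathbb R^2$-valued $\psi$ with $\int\psi=0$. The covariance of the Gaussian limit is $\Xi=\int\psi\psi^\top$, and the image of $\mathcal U$ is $\{\Xi^{1/2}v:|v|\le1\}$.

(iii) Write $d=d(b)$. By (3.3) and (3.5), we always have $\Delta_t(x,b)\le C(1+\mu(b))$. This handles $d>\bar d$. For $d\le\bar d$, use (3.5), (A.10) and Lemma 3.2, noting that $|y|1\{|y|\le r\}\le r^2/|y|$ for $y\ne0$. This proves the bound on $\Delta_T$.

Let $x_k$ be the inventory after $k$ periods of the Bayes rule, with demands drawn from $F$. Telescoping gives
$$J_T(x,b)-V_T^*(x)=\sum_{k<T}\beta^kE\,\Delta_{T-k}(x_k,b_k).$$
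For $T=\infty$ the remainder vanishes, since by (3.3) $E|x_k|$ grows at most linearly in $k$. As $E\mu(b_k)\le\mu(b)+C$, the terms with $(k+1)d>\bar d$ total at most $C(1+\mu(b))d^2\sum_k\beta^k(k+1)^2$. The term $k=0$ has been bounded above.

Consider any other $k$. All levels used through date $k$ are within $C(k+1)d$ of the true ones. Either $x_k=x-\Sigma_k$, or $x_k=S_{T-i}(b_i)-(\Sigma_k-\Sigma_i)$, where $i<k$ is the date of the last order.

Suppose that $\nu$ has a finite derivative at each $x-s_t^*$, as it does for almost every $x$. Then (R2) and a union bound over $i$ give
$$\Pr\{|x_k-s_{T-k}^*|\le C(k+1)d\}\le C_x(k+1)^2\beta^{-k/2}d.$$
By (3.5) and (A.10), the $k$th term is at most $C_x(k+1)^3\beta^{k/2}d^2$, which is summable.

If $x<s_T^*$ and $d$ is below a threshold depending on $x$, the firm orders at date 0. The case $x_k=x-\Sigma_k$ then does not arise, and no condition on $x$ is needed. Above that threshold, the bound $C(1+\mu(b))$ suffices. The last assertion of (iii) follows from (2.2). //

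**Lattice demand.** Both remaining proofs use the following observation. If $H$ is carried by $\eta\mathbb Z$, then $G_t(\cdot,b)$ is concave between adjacent lattice points. To see this, suppose it holds for $G_t$. On a cell $[x_0,x_1]$, (A.2) reads $W_t(x)=\min\{G_t(x),K_t+\inf_{z\ge x_1}G_t(z)\}$, which is concave. Then (A.1) gives the claim for $G_{t+1}$, and $t=\infty$ follows in the limit. In particular, a lattice point that is strictly better than all other lattice points is the only minimizer.

**Proof of Theorem 4.1.** For beliefs carried by $\{0,1\}$, (A.3) and $K<h$ show that every $z\ge2$ is worse than $z=1$. So the sign of $G_\infty(1,b)-G_\infty(0,b)$, when nonzero, determines whether the minimizer is 0 or 1.

Let $\gamma(q)$ be this difference for the known distribution with mass $q$ at 0. Since $s_\infty\ge-K/(p-c)>-1$, (A.2) gives
$$W_\infty(1)-W_\infty(0)=\max\{\gamma,-K\},\qquad W_\infty(0)-W_\infty(-1)=-K+\min\{K,(-\gamma)^+\}.$$
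Put $\chi(q)=(h+p)q-a_\infty-\beta(1-q)K$. By (A.1), $|\gamma-\chi|\le\beta|\gamma|$. Hence $\gamma$ has the sign of $\chi$, and $|\gamma|\ge|\chi|/2$.

Let $F$ have mass $q^*=(a_\infty+\beta K)/(h+p+\beta K)\in(0,1)$ at 0, so that $\chi(q^*)=0$. Let $q_n$ be the probability of 0 under $\alpha_n$. By Lemma 3.2, the difference at $\alpha_n$ is $\gamma(q_n)+O(1/n)$. Almost surely $n(q_n-q^*)$ is unbounded above and below, so both signs occur infinitely often. //

**Proof of Theorem 4.2.** Let $1/\eta$ be an integer greater than 4. Let $F$ put masses $q,e_1,e_3,e_4$ on $5,\ 5+\eta,\ 7+\eta,\ 8+\eta$ respectively, and the remaining mass on 1. We choose $q$ small, then $\beta$ close to 1, then $\eta$ small, and finally $p$ large.

*Step 1: an auxiliary problem.* Suppose the firm orders exactly when its level $y$ is negative. With $t$ periods left, it orders up to some $y_t\ge0$. Assign to a $t$-period policy the vector $v=(v^1,v^2,v^3)$, where

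- $qv^1$ is the expected discounted number of orders;
- $v^2$ is the expected discounted sum of post-order levels;
- $v^3$ is $\beta^t$ times the expected last post-order level.

The cost of the policy is $qKv^1+(h+(1-\beta)c)v^2+cv^3$. Let $Q_t(y)$ be the cost from post-order level $y\ge0$ when later levels are optimal. This function is right-continuous, and strictly increasing between consecutive possible values of $\Sigma_0,\dots,\Sigma_{t-1}$ and beyond the last of them. Its minimizers are therefore among those finitely many values.

Take $(K,c,h)=(7/q,0,1)$, and first let $\beta=1$ and $\eta=e_1=e_3=e_4=0$. As $q\to0$, induction on $t$ shows that $Q_t(y)\to\infty$ for $y<t-1$, while for $y\ge t-1$,
$$Q_t(y)\to ty-\tfrac12t(t-1)+7(t-1)\,1\{y<t+3\}.$$
The last term arises because a single demand of 5 among the first $t-1$ demands forces one order if $y<t+3$, and none otherwise. For small $q$, the unique optimal levels are thus
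$$(y_1,\dots,y_5)=(0,1,6,7,8).$$
They remain so for $\beta$ close to 1.

*Step 2: a tie for all costs.* Fix the later levels at $(0,1,6,7)$, and compare the five-period vectors from $y=8+\eta$ and $y=8$. Their difference is a polynomial in $(\eta,e_1,e_3,e_4,\beta)$.

The order dates differ only if $\Sigma_k=8+\eta$ for some $k\le4$. This requires one of the following initial sets of demands, in any order:
$$\{8+\eta\},\qquad\{1,\,7+\eta\},\qquad\{1,1,1,\,5+\eta\}.$$
The higher path then stands at 0 with 4, 3 or 1 periods left, and only the lower path orders.

With $t$ periods left, let $v_t$ be the vector for not ordering at level 0, minus the vector for ordering up to $y_t$. Let $v_0$ be the rate of change of the five-period vector in the initial level, with order dates held fixed. Evaluate these at $\eta=e_1=e_3=e_4=0$. At $\beta=1$ the polynomial has linear part
$$\eta v_0+e_4v_4+2(1-q)e_3v_3+4(1-q)^3e_1v_1 .$$

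For $t=3$, waiting entails $1+q$ expected orders and ordering entails $1+q^2$. When all demands equal 1, the post-order levels are $(0,1,0)$ and $(6,5,4)$ respectively. For $t=4$, both choices entail $1+O(q^2)$ expected orders, and the levels are $(0,6,5,4)$ and $(7,6,5,4)$. Hence, as $q\to0$,
$$v_0\to(0,5,1),\qquad qv_1=(-1,0,0),\qquad v_3\to(1,-14,-4),\qquad v_4\to(0,-7,0).$$
The last three limits are linearly independent, and
$$(0,5,1)+\tfrac14(-1,0,0)+\tfrac14(1,-14,-4)+\tfrac3{14}(0,-7,0)=0.$$

Fix a small $q$ and then $\beta<1$ close to 1. For all small $\eta>0$, the implicit function theorem gives masses for which the polynomial vanishes exactly. Moreover, $(e_1/q,e_3,e_4)/\eta$ is as close as we wish to $(1/16,\,1/8,\,3/14)$, so the masses are positive. With these later levels, $8$ and $8+\eta$ have equal cost for every $(K,c,h)$.

*Step 3: optimality.* Proceed by induction on $t$. Each candidate minimizer has the form $i+j\eta$, with $i$ an integer and $0\le j\le4$. As $\eta\to0$, its cost tends to the unperturbed cost of $i$. Only candidates with $i=y_t$ can therefore be optimal. For $t=1,\dots,5$, these are
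$$\{0\},\quad\{1\},\quad\{6,6+\eta\},\quad\{7,7+\eta\},\quad\{8,8+\eta\}.$$

The costs of $qv_1$, $v_3$ and $v_4$ are all close to $-7$. Expanding as in Step 2 gives
$$\frac{Q_3(6+\eta)-Q_3(6)}\eta\approx3-2\cdot\frac7{16}=\frac{17}8,\qquad \frac{Q_4(7+\eta)-Q_4(7)}\eta\approx4-\frac78-3\cdot\frac7{16}=\frac{29}{16},$$
where our order of choices makes the errors arbitrarily small. So $(0,1,6,7)$ are the unique optimal later levels, and the minimizers of $Q_5$ are exactly $8$ and $8+\eta$.

Now fix $\eta$, and hence $F$. Only finitely many strict inequalities have been used. The conclusion therefore persists on a bounded open set of $(K,c,h)$ near $(7/q,0,1)$ with $c>0$.

*Step 4: the original problem.* Put $\bar w=8+\eta$. Consider a known distribution $H$ on the five atoms, with mass at least $e_4/2$ at $\bar w$. For large $p$, induction in (A.1) shows that every $G_t$ has slope at most $h+c-(h+p)e_4/2<-K/\eta$ on $(-\infty,\bar w]$. Hence $s_t>\bar w-\eta$. By (A.3) with $z_0=\bar w$, we also have $s_t<\bar w$.

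At lattice states the firm thus orders exactly when $x<\bar w$, and it never runs short. Up to an additive constant, $G_t(\bar w+y)=Q_t(y)$ at lattice points $y\ge0$. For all large $p$, the best lattice points for $G_5^*$ are therefore $S^-=\bar w+8$ and $S^+=\bar w+8+\eta$.

For $H$ near $F$, the optimal later levels are unchanged. So
$$\gamma(H)=G_5(S^+,(H,\infty))-G_5(S^-,(H,\infty))$$
is a polynomial in the masses of $H$ that vanishes at $F$. Its derivative when mass is moved from 1 to $\bar w$ is close to $-7$, and so is nonzero. By Lemma 3.2 and Taylor's formula, almost surely
$$G_5(S^+,\alpha_n)-G_5(S^-,\alpha_n)=\frac1n\sum_{i\le n}\varphi(\omega_i)+O\Big(\frac{\log\log n}n\Big),$$
where $\varphi(\omega_i)$ is bounded, centered and not degenerate.

By the law of the iterated logarithm, both signs occur infinitely often. By (3.3) and Lemma 3.2, no other lattice point is optimal for large $n$. Hence $S_5(\alpha_n)$ equals each of $S^-$ and $S^+$ infinitely often. //
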